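\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\lab}{\lambda_{\mathrm{ab}}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{\bf Linear secret sharing schemes on graphs can be far from optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The load of a perfect secret sharing scheme is the largest entropy of a share
divided by the entropy of the secret. On trees the smallest load is attained
by linear schemes built from stars. We show that on general graphs linear
schemes can miss the optimum by an unbounded factor. For infinitely many $n$
we give an explicit bipartite graph on $n$ vertices that has a scheme of load
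less than $10^4$, while every linear scheme on it, over any finite field and
for secrets of any length, has load at least $2^{\sqrt{2\log_2n}-3}$. In a
second family the two optima differ by a factor $\Omega(n^{1/80})$. The
efficient schemes come from a general construction that hides the secret in
the covariance matrix of a Gaussian vector. The lower bounds come from a local
inequality, which also shows that stars are optimal among linear schemes on
every graph of girth at least five.

\medskip
\noindent{\bf Keywords. } Secret sharing scheme; information rate; graph;
non-linear scheme; Gaussian vector; star cover.

\noindent{\bf AMS classification numbers. } 94A62, 94A17, 05C62, 05C70
\end{abstract}

\section{Introduction}\label{sec:intro}

A {\em secret sharing scheme on a graph} $G$ consists of jointly distributed
random variables with finite ranges: a {\em secret} $\xi$ of positive entropy,
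and a {\em share} $S_v$ for each vertex $v$. The two shares on any edge must
determine $\xi$, and the shares of any independent set must be jointly
independent of $\xi$. Both requirements are exact, that is, schemes are
perfect. Our graphs are finite and simple and have at least one edge. We write
$n$ for the number of vertices and $N(v)$ for the set of neighbors of $v$.
Logarithms are to base 2.

The {\em load} of the scheme is $\max_vH(S_v)/H(\xi)$. Its infimum over all
schemes on $G$ is the {\em information complexity} $\sigma(G)$, and
$1/\sigma(G)$ is the {\em information rate}. A scheme is {\em linear} if the
secret and the shares are linear functions of a uniform random vector over a
finite field. The secret may have any dimension; such schemes are also called
multi-linear. More generally, a scheme is {\em abelian} if the secret and the
shares are homomorphic images of a uniform random element of a finite abelian
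group. This allows, for example, combining linear schemes over different
fields. Taking the infimum of the load over these two classes gives the
{\em linear complexity} $\lambda(G)$ and its abelian version $\lab(G)$.

The standard way to build a scheme on a graph is to decompose it. A
{\em fractional star cover} gives nonnegative weights to the star subgraphs of
$G$ so that the stars through any edge weigh at least 1 in total. The weight
of a vertex is the total weight of the stars containing it, and the {\em star
cover rate} $s(G)$ is the least possible value of the largest vertex weight.
Stinson \cite{stinson} turns an optimal cover into a linear scheme of load at
most $s(G)$, so
\begin{equation}\label{eq:chain}
  \sigma(G)\le\lab(G)\le\lambda(G)\le s(G).
\end{equation}
Csirmaz and Tardos \cite{trees} proved that all four numbers are equal for
trees. They are also equal for certain regular graphs of every degree
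\cite{tight,girth} and for many small graphs of girth at least five
\cite{small}. One is led to ask how much of this survives for arbitrary
graphs. Stars alone cannot suffice, as complete bipartite graphs show, but any
decomposition into pieces with linear schemes yields an abelian scheme again.
So the real question is whether linear algebra always comes close to
$\sigma(G)$. We show that it does not.

Two kinds of separation were known. The first concerns short secrets.
Building on \cite{lvw}, Beimel and Farr\`as \cite{almostall} share one bit on
almost every graph with shares of $n^{o(1)}$ bits, far fewer than binary
linear schemes need. This does not separate $\sigma$ from $\lambda$: for long
secrets they find linear schemes of polylogarithmic load on almost all graphs.
The second concerns general access structures. Kapre \cite{kapre} found a
structure of complexity 1 whose dual has larger complexity. Peng \cite{peng}
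gave a smaller example, and Lasri \cite{lasri} made the gap polynomial while
keeping the smaller value 1. (We rely on the account of the last two papers in
\cite{kapre}.) Linear complexity is invariant under duality, so these results
separate $\sigma$ from $\lambda$. Examples of complexity 1 cannot be graphs,
because a graph with $\sigma<3/2$ has $\lambda=1$ \cite{decomp}. We know of no
earlier family of graphs on which $\lambda/\sigma$ is unbounded.

\medskip

Our schemes use no decomposition. They rest on the following geometric
property.

\begin{definition}\label{def:flex}\rm
Let $0<\delta\le1$. A graph is {\em $\delta$-flexible} if one can assign two
unit vectors $p_v^+$ and $p_v^-$ of a Euclidean space to each vertex $v$ so
that the difference
$$
  \langle p_u^+,p_v^+\rangle-\langle p_u^-,p_v^-\rangle
$$
is zero when $u$ and $v$ are not adjacent, and has absolute value at least
$2\delta$ when they are adjacent.
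\end{definition}

\noindent
This is a one-sided relative of the margin of a sign matrix, see
\cite{margin}.

\begin{theorem}\label{thm:flex}
Every $\delta$-flexible graph $G$ satisfies
$$\sigma(G)\le1+30/\delta^2.$$
\end{theorem}

The bound does not depend on the number of vertices or on the dimension of
the space, and it is tight up to a constant factor. Indeed, if the vectors
$b_v$ are orthonormal, then
$p_v^\pm=(b_v\pm d^{-1/2}\sum_{w\in N(v)}b_w)/\sqrt2$ shows that every
$d$-regular graph is $d^{-1/2}$-flexible, while the $d$-dimensional cube has
complexity $d/2$ for $d\ge2$ \cite{cube}.

For $m\ge3$ and $t\ge1$ we define the {\em rank graph} $G_{m,t}$ as follows.
Its vertices are the tuples $(b,x_1,\dots,x_t)$, where $b\in\F_2$ and each
$x_i$ is a symmetric $m\times m$ matrix over $\F_2$. Two tuples are adjacent
if
$$
  b\ne b'\quad\mbox{and}\quad\rk(x_i+x_i')\ne3\ \mbox{ for every }i.
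$$
This is a bipartite graph on $n=2^{1+tm(m+1)/2}$ vertices. Our main result is
the following.

\begin{theorem}\label{thm:main}
{\rm(i)} For every $m\ge3$,
$$
  \sigma(G_{m,1})<10^4,\qquad
  \lab(G_{m,1})\ge2^{m-2}\ge2^{\sqrt{2\log n}-3}.
$$
{\rm(ii)} For every $m\ge3$ and $t\ge1$,
$$
  \sigma(G_{m,t})\le31\cdot324^t,\qquad
  \lab(G_{m,t})\ge\tfrac13\,(2^m/6)^{t/2}.
$$
In particular $\lab/\sigma=\Omega(n^{1/80})$ on the graphs $G_{40,t}$.
Moreover, for every $K\ge1$ there are an $\varepsilon>0$ and infinitely many
rank graphs with $\sigma\le n^\varepsilon$ and $\lab\ge n^{K\varepsilon}$.
\end{theorem}

A smaller but still unbounded gap can be seen on the cube. Take the
$m$-dimensional cube, whose complexity is $m/2$, and add an edge between any
two vertices at odd distance five or more. The resulting graph $C_m^*$ has
$\lab(C_m^*)\ge m/2$, yet $\sigma(C_m^*)<10^4$ for all $m$.

As in \cite{trees}, the size of a share is its entropy. Our perfect schemes
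make use of this, since with a very small probability they hand out a long
share. If shares of fixed length are wanted, the construction shares a $k$-bit
secret, for any $k\ge1$, using $\lceil30k/\delta^2\rceil$ bits per vertex.
Privacy is then still exact, but each edge may fail to recover the secret with
probability at most $2^{-k}$.

The inequality behind our lower bounds is sharp enough to determine the linear
complexity of a large class of graphs. For linear schemes it extends the
equality $\sigma=s$ of \cite{trees} from trees to all graphs with no cycle of
length three or four, whatever their degrees.

\begin{theorem}\label{thm:girth}
If $G$ has girth at least five, then
$$\lab(G)=\lambda(G)=s(G).$$
Furthermore, for every abelian scheme on $G$ there is a fractional star cover
in which each vertex $v$ has weight at most $H(S_v)/H(\xi)$.
\end{theorem}

The closest earlier argument is the critical family method of Beimel, G\'al
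and Paterson \cite{bgp}. On such a graph it shows that a linear scheme for one
field element needs, in total, at least as many field elements as there are
edges. Lower bounds for linear schemes with longer secrets were developed in
\cite{multilinear} and \cite{fkmp}. We do not know whether $\sigma(G)=s(G)$
for every graph of girth at least five; the rank graphs have many four-cycles.

Section~\ref{sec:flex} contains the construction proving
Theorem~\ref{thm:flex}. Section~\ref{sec:linear} proves the local inequality
for abelian schemes. The two are combined in Section~\ref{sec:rank} to give
Theorem~\ref{thm:main} and the claims on $C_m^*$. Theorem~\ref{thm:girth} is
proved in Section~\ref{sec:girth}.

\section{Information complexity of flexible graphs}\label{sec:flex}

This section proves Theorem~\ref{thm:flex}. Privacy is a condition on
independent sets of any size, whereas flexibility speaks about pairs only. The
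link between them is that the distribution of a centered Gaussian vector is
determined by its pairwise covariances. We first use this to get exact privacy
with a small probability of incorrect recovery, and then remove the error.

Let $V$ be the vertex set of $G$ and let $Y$ be a finite set. A {\em private
encoding} of $\Z_M$ over $Y$ is a family of probability distributions $Q_z$ on
$Y^V$, one for each $z\in\Z_M$, such that for every independent set $I$ the
marginal of $Q_z$ on $I$ does not depend on $z$. A {\em decoder} for the edge
$uv$ is a function of $(x_u,x_v)$ with values in $\Z_M$. Its {\em error} is
the maximum over $z$ of the $Q_z$-probability that its value differs from $z$.

\begin{lemma}\label{lem:gauss}
Let $G$ be $\delta$-flexible, let $k\ge1$ be an integer, and put $M=2^k$ and
$\ell=\lceil30k/\delta^2\rceil$. There is a private encoding of $\Z_M$ over
$\{\pm1\}^\ell$ in which every edge has a decoder with error at most $0.45^k$.
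\end{lemma}

\begin{IEEEproof}
We begin by encoding a single sign $c\in\{\pm1\}$. Take a standard Gaussian
vector $\gamma$ in the space containing the vectors $p_v^\pm$, and put
$$
  x_v=\sgn\langle\gamma,p_v^c\rangle\qquad(v\in V).
$$
Let $P_c$ be the distribution of $x$. If $I$ is independent, then
$(\langle\gamma,p_v^c\rangle)_{v\in I}$ is a centered Gaussian vector whose
covariance matrix $(\langle p_u^c,p_v^c\rangle)_{u,v\in I}$ is the same for
both values of $c$. So $P_+$ and $P_-$ have the same marginal on $I$.

A random hyperplane through the origin separates two unit vectors at angle
$\alpha$ with probability $\alpha/\pi$, see \cite{gw}. Hence under $P_c$ the
mean of $x_ux_v$ is $\frac2\pi\arcsin\langle p_u^c,p_v^c\rangle$. Write this
mean as $\mu_{uv}+c\beta_{uv}$. The derivative of $\arcsin$ is at least 1, so
on every edge
$$
  |\beta_{uv}|\ge\beta,\quad\mbox{where }\beta=2\delta/\pi.
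$$

We will use Hoeffding's inequality \cite{hoeffding}: a sum of $h$ independent
variables, each confined to an interval of length 2, is at least $ah$ below
its mean with probability at most $e^{-a^2h/2}$. In particular, a Hamming ball
of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of
$\{\pm1\}^\ell$. Since $e^{\ell/8}>M$, we can greedily choose words
$c^z\in\{\pm1\}^\ell$, $z\in\Z_M$, at pairwise distance at least $\ell/4$.

To encode $z$, draw $x^1,\dots,x^\ell$ independently, taking $x^i$ from the
distribution $P_{c^z_i}$, and give $(x_v^1,\dots,x_v^\ell)$ to $v$. This is a
private encoding. The edge $uv$ computes
$$
  y_i=\sgn(\beta_{uv})\,(x_u^ix_v^i-\mu_{uv})
$$
and outputs a $z'$ maximizing $\sum_ic_i^{z'}y_i$, breaking ties by a fixed
rule.

When $z$ is encoded, the variables $c_i^zy_i$ are independent, have mean at
least $\beta$, and are confined to intervals of length 2. If the output is
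$z'\ne z$, then their sum over the positions where $c^z$ and $c^{z'}$ differ
is at most zero. For a fixed $z'$ this has probability at most
$$
  e^{-\beta^2\ell/8}\le e^{-15k/\pi^2}\le e^{-3k/2}.
$$
So the error is at most $(2e^{-3/2})^k\le0.45^k$.
\end{IEEEproof}

The dealer cannot simply discard the outcomes on which some edge fails, as
this would disturb the marginals. We replace them by outcomes in which only an
independent set keeps its values and all other vertices get long shares. The
principle that approximate schemes can be made perfect appears in
\cite{kapre,peng}; the case we need has a short direct proof.

\begin{lemma}\label{lem:exact}
Suppose that in a private encoding of $\Z_M$ over $Y$, where $M\ge2$, every
edge has a decoder with error at most $\eta$. Then there is a secret sharing
scheme on $G$ whose secret is uniform in $\Z_M$ and in which
$$
  H(S_v)\le\log(|Y|+1)+(1+2n^34^nM\eta)\log M
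$$
for every vertex $v$.
\end{lemma}

\begin{IEEEproof}
In this proof $I$, $J$, $J'$ and $L$ range over the independent sets of $G$,
including the empty set. Put
$$
  a_J=\sum_{J'\supseteq J}(-1)^{|J'\setminus J|}.
$$
Then $|a_J|\le2^n$. Subsets of independent sets are independent, so for every
$L$
\begin{equation}\label{eq:mobius}
  \sum_{J\supseteq L}a_J
  =\sum_{J'\supseteq L}\ \sum_{L\subseteq J\subseteq J'}(-1)^{|J'\setminus J|}
  =1.
\end{equation}
Fix $I$, and for $L\subseteq I$ let $w(L)$ be the sum of $a_J$ over all $J$
with $J\cap I=L$. By (\ref{eq:mobius}), the values of $w$ on the sets between
$L$ and $I$ add up to 1 for every $L\subseteq I$. Downward induction gives
$w(I)=1$, and $w(L)=0$ for $L\ne I$.

Let $*$ be a symbol not in $Y$. For a measure $\nu$ on $Y^V$ let $\nu^J$ be
its image under the map that overwrites all coordinates outside $J$ with $*$.
The marginal of $\nu^J$ on $I$ depends on $J$ only through $J\cap I$, and it
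equals the marginal of $\nu$ when $J\supseteq I$. The values of $w$ therefore
show that
\begin{equation}\label{eq:same}
  \sum_Ja_J\nu^J\ \mbox{ and }\ \nu\ \mbox{ have the same marginal on }I.
\end{equation}
This holds for every $I$. For $I=\emptyset$ it says that the total masses
agree.

Let $B_z$ be the restriction of $Q_z$ to the outcomes on which some decoder
returns a value other than $z$. Its mass is at most $n^2\eta$. The measure
$$
  R=2^n\sum_{z\in\Z_M}\sum_JB_z^J
$$
does not depend on the secret, and its mass $\rho$ is at most $n^24^nM\eta$.
Define
$$
  \widetilde Q_z=\frac1{1+\rho}
  \Bigl((Q_z-B_z)+\Bigl(R+\sum_Ja_JB_z^J\Bigr)\Bigr).
$$
Both inner terms are nonnegative measures, the second one because
$|a_J|\le2^n$. By (\ref{eq:same}), $\widetilde Q_z$ has the same marginal on
each $I$ as $(Q_z+R)/(1+\rho)$. Thus it is a probability distribution, and its
marginal on $I$ does not depend on $z$.

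An outcome in the support of the first term contains no $*$, and all decoders
return $z$ on it. In an outcome in the support of the second term every edge
has an endpoint marked $*$. The probability that some vertex is marked is at
most $\rho+n^2\eta\le2n^24^nM\eta$.

To share $z$, the dealer draws $x$ from $\widetilde Q_z$ and, independently,
draws independent uniform elements $r_v\in\Z_M$ for $v\in V$. The vertex $v$
receives $x_v$ and $r_v$. If $x_v=*$, it also receives $z+r_u$ for every
$u\in N(v)$.

An edge with a marked endpoint recovers $z$ by a subtraction. If an edge has
no marked endpoint, then $x$ is in the support of the first term, and the
decoder of the edge returns $z$. The shares of an independent set $I$ are
determined by
$$
  (x_v)_{v\in I},\qquad(r_v)_{v\in I},\qquad(z+r_u)_{u\notin I}.
$$
For a fixed $z$ these three tuples are independent, and none of their
distributions depends on $z$. So we have a secret sharing scheme.

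Finally, the pair $(x_v,r_v)$ has entropy at most $\log(|Y|+1)+\log M$. Given
this pair, the rest of the share has entropy at most
$\Pr(x_v=*)\cdot n\log M$.
\end{IEEEproof}

To prove Theorem~\ref{thm:flex}, apply Lemma~\ref{lem:exact} to the encoding
of Lemma~\ref{lem:gauss}. Here $M\eta\le0.9^k$, so the load is at most
$$
  \frac{\ell+1}k+1+2n^34^n\,0.9^k.
$$
The graph is fixed, and as $k$ grows this tends to $1+30/\delta^2$.

\section{Linear complexity of general graphs}\label{sec:linear}

In this section we prove an inequality for abelian schemes on an arbitrary
graph. Each endpoint of an edge uses a certain part of its share to recover
the secret along that edge. It saves space if this part is generated by the
parts it uses with its other neighbors. We show that the two endpoints cannot
both save in this way unless there are edges among those other neighbors.

Fix an abelian scheme on $G$, generated by a uniform element of the group
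$\Omega$, and put $f(v)=H(S_v)/H(\xi)$. We recall the usual description of
such a scheme by subgroups. Write the character group of $\Omega$ additively.
Let $U_v$ consist of the characters that are trivial on the kernel of $S_v$,
and define $X$ in the same way from $\xi$. For a set $A$ of vertices put
$U_A=\sum_{v\in A}U_v$. The annihilator of an intersection of subgroups is the
sum of their annihilators. So the shares of $A$ have joint entropy
$\log|U_A|$, and together with the secret they have entropy $\log|U_A+X|$. The
two requirements on a scheme become
\begin{itemize}
\item[(a)] $X\subseteq U_u+U_v$ for every edge $uv$, and
\item[(b)] $X\cap U_I=0$ for every independent set $I$.
\end{itemize}

For an edge $uv$ and a set $Z\subseteq N(u)\setminus\{v\}$ define
$$
  K_{uv}=U_u\cap(U_v+X),\qquad K_{uZ}=\sum_{z\in Z}K_{uz},
$$
and
$$
  g(u,v\mid Z)=\frac{\log|K_{uv}|-\log|K_{uv}\cap K_{uZ}|}{\log|X|}.
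$$
Forming the intersection $K_{uv}$ is an instance of the common information
method, see \cite{fkmp}. This step is not available for general schemes.

The value $g(u,v\mid Z)$ is nonnegative and does not increase when $Z$ grows.
Its numerator also equals $\log|K_{uv}+K_{uZ}|-\log|K_{uZ}|$, and all the
groups here lie in $U_u$. Hence for distinct neighbors $v_1,\dots,v_d$ of $u$
a telescoping sum gives
\begin{equation}\label{eq:tele}
  \sum_{j=1}^dg(u,v_j\mid\{v_1,\dots,v_{j-1}\})\le f(u).
\end{equation}

\begin{lemma}\label{lem:local}
Let $uv$ be an edge. Then $g(u,v\mid\emptyset)\ge1$. Furthermore, let
$Z\subseteq N(u)\setminus\{v\}$ and $W\subseteq N(v)\setminus\{u\}$, and
suppose that $Z\cup\{v\}$, $W\cup\{u\}$ and $Z\cup W$ are independent. Then
$$
  g(u,v\mid Z)+g(v,u\mid W)\ge1.
$$
\end{lemma}

\begin{IEEEproof}
Put $K=K_{uv}$, $L=K_{vu}$ and $T=(U_u+X)\cap(U_v+X)$. An element of $T$ has
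the form $a+x$ with $a\in U_u$ and $x\in X$, and then $a\in K$. By (b) we have
$K\cap X=0$, so $T=K\oplus X$. Similarly $T=L\oplus X$. By (a) every $x\in X$
can be written as $a+b$ with $a\in U_u$ and $b\in U_v$, and then $a\in K$ and
$b\in L$. Thus $T=K+L$, and
$$
  |K|=|L|=\frac{|T|}{|X|},\qquad
  |K\cap L|=\frac{|K|\,|L|}{|T|}=\frac{|T|}{|X|^2}.
$$
Since $|K\cap L|\ge1$, we get $|K|\ge|X|$, which is the first claim.

Let $K_0=K\cap K_{uZ}$ and $L_0=L\cap K_{vW}$. For every $a\in K$ there is a
unique $a'\in L$ with $a-a'\in X$, and $a\mapsto a'$ is an isomorphism from
$K$ to $L$. If $a\in K_0$, then $a\in U_Z+X$, so $a'=b+x$ for some $b\in U_Z$
and $x\in X$. Now $x=a'-b$ lies in $U_{Z\cup\{v\}}$, so $x=0$ by (b).
Therefore the image $L_1$ of $K_0$ is contained in $L\cap U_Z$. Symmetrically,
the inverse isomorphism takes $L_0$ to a subgroup $K_1$ of $K\cap U_W$.

The subgroup $K_1+L_1$ of $T$ lies in $U_{Z\cup W}$. By (b) it meets $X$
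trivially, so it has at most $|T|/|X|$ elements. Also
$K_1\cap L_1\subseteq K\cap L$. Consequently
\begin{align*}
  |K_0|\,|L_0|&=|K_1+L_1|\,|K_1\cap L_1|\\
  &\le\frac{|T|}{|X|}\cdot\frac{|T|}{|X|^2}=\frac{|K|\,|L|}{|X|}.
\end{align*}
Taking logarithms gives the second claim.
\end{IEEEproof}

\section{Complexity of the rank graphs}\label{sec:rank}

Here we prove Theorem~\ref{thm:main}. The choice of the graphs is suggested by
the work of G\"o\"os, Harms and Riazanov \cite{ghr}. They separate two models
of communication using the facts that small rank of a binary matrix can be
tested with a constant number of random parities, while the graph of rank one
differences has few four-cycles. The next two lemmas play corresponding roles.

\begin{lemma}\label{lem:rankflex}
The graph $G_{m,t}$ is $18^{-t}$-flexible.
\end{lemma}

\begin{IEEEproof}
For an $m\times m$ matrix $x$ over $\F_2$ let $\varphi(x)$ be the real unit
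vector with coordinates $2^{-m}(-1)^{a^\top xa'}$, indexed by the pairs
$a,a'\in\F_2^m$. Averaging over $a$ first, we see that
$\langle\varphi(x),\varphi(y)\rangle$ is the probability that $(x+y)a'=0$ for
a uniform $a'$. This probability is $2^{-\rk(x+y)}$. The unit vectors
$$
  \psi_0(x)=\tfrac13(\sqrt8\,\varphi(x),\,1),\qquad
  \psi_1(y)=\tfrac13(\sqrt8\,\varphi(y),\,-1)
$$
therefore satisfy
$$
  \langle\psi_0(x),\psi_1(y)\rangle=\frac{2^{3-\rk(x+y)}-1}9.
$$
This is zero if the rank is 3, and has absolute value at least $1/18$
otherwise.

For a vertex $v=(b,x_1,\dots,x_t)$ put
$$
  p_v^+=\psi_b(x_1)\otimes\dots\otimes\psi_b(x_t),\qquad
  p_v^-=(-1)^bp_v^+.
$$
Passing from $p^+$ to $p^-$ preserves the inner products within each side of
the graph and negates those between the sides. An inner product between the
sides is a product of $t$ numbers of the above form. It is zero for a
non-adjacent pair, and has absolute value at least $18^{-t}$ for an adjacent
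pair.
\end{IEEEproof}

\begin{lemma}\label{lem:cayley}
Let $G$ be a bipartite graph whose vertex set is a vector space over $\F_2$,
and in which $u$ and $v$ are adjacent exactly when $u+v$ belongs to a given
set $D$. Suppose that $e_1,\dots,e_d$ are distinct elements of $D$ and that
$e_i+e_j+e_k\notin D$ whenever $i<j<k$. Then $\lab(G)\ge d/2$.
\end{lemma}

\begin{IEEEproof}
Fix an abelian scheme, and call the two sides of $G$ left and right. Each
$e_j$ defines a perfect matching, so both sides have $n/2$ vertices. For a
left vertex $u$ and an index $j$ let $v=u+e_j$, and put
$$
  Z=\{u+e_i: i<j\},\qquad W=\{v+e_k: k>j\}.
$$
The set $Z\cup\{v\}$ lies on the right and $W\cup\{u\}$ on the left. The sum
of $u+e_i\in Z$ and $v+e_k\in W$ is $e_i+e_j+e_k\notin D$, so $Z\cup W$ is
independent as well. Lemma~\ref{lem:local} gives
$$
  g(u,v\mid Z)+g(v,u\mid W)\ge1.
$$
Add up these $dn/2$ inequalities. By (\ref{eq:tele}), the first terms
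belonging to a fixed left vertex $u$ sum to at most $f(u)$. The second terms
belonging to a fixed right vertex $v$ sum to at most $f(v)$, by
(\ref{eq:tele}) with the neighbors listed as $v+e_d,\dots,v+e_1$. Hence the
average of $f$ over all vertices is at least $d/2$, and so is its maximum.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:flex} and Lemma~\ref{lem:rankflex} give
$\sigma(G_{m,t})\le1+30\cdot324^t$, which is $9721$ for $t=1$. This proves
both upper bounds.

The graph $G_{m,t}$ has the form required in Lemma~\ref{lem:cayley}, with $D$
consisting of the tuples $(1,x_1,\dots,x_t)$ in which no $x_i$ has rank 3. Let
$A$ be the set of the $q=2^{m-1}$ vectors in $\F_2^m$ with first coordinate 1.
Any three distinct elements of $A$ are linearly independent, as a dependence
would have to involve exactly two of them. If they are the columns
$a,a',a''$ of the matrix $E$, then
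$$
  aa^\top+a'a'^\top+a''a''^\top=EE^\top.
$$
This matrix has rank 3, because $E^\top$ is surjective and $E$ is injective.

To a word $(a_1,\dots,a_t)\in A^t$ we assign the element
$(1,a_1a_1^\top,\dots,a_ta_t^\top)$ of $D$. The assignment is injective, since
the diagonal of $aa^\top$ is $a$. Call three words {\em separated} if in some
position they have three different letters. By the previous paragraph the
elements assigned to three separated words have their sum outside $D$. Thus
$d$ distinct words, any three of which are separated, give
$\lab(G_{m,t})\ge d/2$.

For $t=1$ we take all $q$ words and get $\lab\ge2^{m-2}$. In this case
$2\log n=m^2+m+2\le(m+1)^2$, which completes (i).

For general $t$ we use the standard deletion argument for perfect hash codes.
Choose $h=\lceil(q/3)^{t/2}\rceil$ words uniformly and independently. Three of
them fail to be separated with probability at most $(3/q)^t$. So the expected
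number of such triples is at most
$$
  \frac{h(h-1)^2}6\,(3/q)^t\le\frac h6.
$$
Fix a choice with at most $h/6$ such triples and delete a word from each. At
least $5h/6$ words remain, and any three of them are separated. If at least
three remain, they are necessarily distinct; otherwise we use any two distinct
words instead. In both cases
$$
  \lab(G_{m,t})\ge\frac{5h}{12}\ge\frac13\,(2^m/6)^{t/2}.
$$

For fixed $m$ and growing $t$ the two bounds read $\sigma=O(n^{\alpha})$ and
$\lab=\Omega(n^{\alpha'})$, where
$$
  \alpha=\frac{2\log324}{m(m+1)},\qquad\alpha'=\frac{m-\log6}{m(m+1)}.
$$
We have $2\log324<16.7$ and $\log6<2.6$. So $m=40$ gives
$\alpha'-\alpha>20.7/1640>1/80$. Given $K$, choose $m$ so large that
$\alpha'>K\alpha$, and choose $\varepsilon$ strictly between $\alpha$ and
$\alpha'/K$. The last assertion of (ii) then holds for all large $t$.
\end{IEEEproof}

The graph $C_m^*$ of the introduction is an induced subgraph of $G_{m,1}$:
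send a vector of $\F_2^m$ to the pair formed by the parity of its weight and
the diagonal matrix having the vector as its diagonal. Schemes restrict to
induced subgraphs, so $\sigma(C_m^*)<10^4$. Lemma~\ref{lem:cayley} applies to
$C_m^*$ with $e_1,\dots,e_m$ the standard basis, and gives
$\lab(C_m^*)\ge m/2$.

\section{Linear complexity of graphs of girth five}\label{sec:girth}

It remains to prove Theorem~\ref{thm:girth}. By (\ref{eq:chain}) its first
assertion follows from the second. So we fix an abelian scheme on a graph $G$
of girth at least five, and read off a star cover from it.

For an edge $uv$ take $Z=N(u)\setminus\{v\}$ and $W=N(v)\setminus\{u\}$. The
sets $Z\cup\{v\}$ and $W\cup\{u\}$ are independent since $G$ has no triangle.
An edge between $Z$ and $W$ would close a four-cycle, so $Z\cup W$ is
independent too. By Lemma~\ref{lem:local} we can choose numbers
$$
  0\le w_{uv}\le g(u,v\mid Z),\qquad0\le w_{vu}\le g(v,u\mid W)
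$$
with $w_{uv}+w_{vu}=1$.

Let $v_1$ be any neighbor of a vertex $u$, and apply (\ref{eq:tele}) to a list
of all neighbors of $u$ that starts with $v_1$. The first term is at least 1
by Lemma~\ref{lem:local}. The term of any other neighbor $v$ is at least
$w_{uv}$, by the monotonicity of $g$. Hence
\begin{equation}\label{eq:star}
  1+\sum_{v\in N(u)\setminus\{v_1\}}w_{uv}\le f(u).
\end{equation}

We now form the stars by a fractional version of the edge orientation used in
\cite{trees}. For a vertex $u$ and $0<\tau\le1$ consider the star with center
$u$ and leaves $\{v\in N(u):w_{vu}\ge\tau\}$, provided this set is not empty.
Give each star obtained from $u$ a weight equal to the length of the interval
of those $\tau$ that produce it. The edge $uv$ gets weight $w_{vu}$ from the
stars centered at $u$, and $w_{uv}$ from those centered at $v$. So we have a
fractional star cover.

An isolated vertex has weight zero. For any other vertex $u$ let $v_1$ be a
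neighbor maximizing $w_{v_1u}$. The stars centered at $u$ have total weight
$w_{v_1u}=1-w_{uv_1}$, and the stars having $u$ as a leaf have total weight
$\sum_{v\in N(u)}w_{uv}$. The weight of $u$ is therefore the left-hand side of
(\ref{eq:star}), which is at most $f(u)$. This proves
Theorem~\ref{thm:girth}.

\begin{thebibliography}{99}

\bibitem{multilinear}
A.~Beimel, A.~Ben-Efraim, C.~Padr\'o and I.~Tyomkin, Multi-linear
secret-sharing schemes, in {\em Proc.\ TCC 2014}.

\bibitem{almostall}
A.~Beimel and O.~Farr\`as, The share size of secret-sharing schemes for almost
all access structures and graphs, in {\em Proc.\ TCC 2020}.

\bibitem{bgp}
A.~Beimel, A.~G\'al and M.~Paterson, Lower bounds for monotone span programs,
{\em Comput.\ Complexity} 6 (1997), 29--45.

\bibitem{tight}
C.~Blundo, A.~De~Santis, R.~De~Simone and U.~Vaccaro, Tight bounds on the
information rate of secret sharing schemes, {\em Des.\ Codes Cryptogr.} 11
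(1997).

\bibitem{decomp}
C.~Blundo, A.~De~Santis, D.~R.~Stinson and U.~Vaccaro, Graph decompositions
and secret sharing schemes, {\em J.~Cryptology} 8 (1995), 39--64.

\bibitem{cube}
L.~Csirmaz, Secret sharing on the $d$-dimensional cube, {\em Des.\ Codes
Cryptogr.} 74 (2015); arXiv:1310.4640.

\bibitem{girth}
L.~Csirmaz and P.~Ligeti, Secret sharing on large girth graphs,
arXiv:1705.10520, 2017.

\bibitem{trees}
L.~Csirmaz and G.~Tardos, Optimal information rate of secret sharing schemes
on trees, {\em IEEE Trans.\ Inform.\ Theory} 59 (2013), 2527--2530.

\bibitem{fkmp}
O.~Farr\`as, T.~Kaced, S.~Mart\'{\i}n and C.~Padr\'o, Improving the linear
programming technique in the search for lower bounds in secret sharing,
{\em IEEE Trans.\ Inform.\ Theory} 66 (2020), 7088--7100.

\bibitem{gw}
M.~X.~Goemans and D.~P.~Williamson, Improved approximation algorithms for
maximum cut and satisfiability problems using semidefinite programming,
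{\em J.~ACM} 42 (1995), 1115--1145.

\bibitem{ghr}
M.~G\"o\"os, N.~Harms and A.~Riazanov, Equality is far weaker than
constant-cost communication, arXiv:2507.11162, 2025.

\bibitem{small}
K.~Hars\'anyi and P.~Ligeti, Exact information ratios for secret sharing on
small graphs with girth at least 5, {\em J.~Math.\ Cryptol.} 13 (2019).

\bibitem{hoeffding}
W.~Hoeffding, Probability inequalities for sums of bounded random variables,
{\em J.~Amer.\ Statist.\ Assoc.} 58 (1963), 13--30.

\bibitem{kapre}
S.~Kapre, Duality can increase the complexity of perfect secret sharing,
arXiv:2612.42440, 2026.

\bibitem{lasri}
O.~Lasri, Complexity and duality of perfect secret-sharing schemes, Hexagon
2612.06235v1, 2026.

\bibitem{margin}
N.~Linial, S.~Mendelson, G.~Schechtman and A.~Shraibman, Complexity measures
of sign matrices, {\em Combinatorica} 27 (2007), 439--463.

\bibitem{lvw}
T.~Liu, V.~Vaikuntanathan and H.~Wee, Conditional disclosure of secrets via
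non-linear reconstruction, in {\em Proc.\ CRYPTO 2017}.

\bibitem{peng}
X.~Peng, Perfect secret sharing at the almost-entropic optimum, Hexagon
2612.02757v1, 2026.

\bibitem{stinson}
D.~R.~Stinson, Decomposition constructions for secret-sharing schemes,
{\em IEEE Trans.\ Inform.\ Theory} 40 (1994), 118--125.

\end{thebibliography}

\end{document}
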